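\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\Y{\mathbb{Y}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Gr{{\rm Gr}\,}
\def\CVaR{{\rm CVaR}}
\def\DR{{\rm DR}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Dynamically Augmented Risk Measures for MDPs\\ when Nature Is Not Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the game that defines the Dynamically augmented Conditional Value-at-Risk (DCVaR) for a Markov Decision Process (MDP). In this game Nature redistributes a tail risk level hidden from the decision maker. For finite MDPs, Feinberg and Ding constructed a policy achieving the value of the game provided that Nature plays exactly optimally. We remove this proviso, and we allow Borel state spaces, compact action sets, and spectral risk measures. A randomized policy, which for CVaR mixes at most two actions at each step, guarantees the value against every policy for Nature. Its nonrandomized version achieves the value against optimal Nature, and for CVaR it loses at most $(2^{N-1}-1)\eps$ in $N$ steps against $\eps$-optimal Nature. This constant is the best possible, and so are its analogs for other spectral risk measures and the H\"older exponent obtained for the infinite horizon. For finite MDPs, nearly optimal randomized policies can be computed in polynomial time, while it is \#P-hard to find a nonrandomized policy whose DCVaR is within a certain constant of the minimum. For finite action sets, the existence results extend to all law-invariant convex risk measures.
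\end{abstract}

\section{Introduction}\label{s1}

The Conditional Value-at-Risk (CVaR) of the total cost in a Markov Decision Process (MDP), known as the static CVaR, does not satisfy an optimality equation on the original state space. Two enlargements of this space are in use. B\"auerle and Ott~\cite{BO} added a cost threshold to the state, and B\"auerle and Glauner~\cite{BG} extended this approach to spectral risk measures. Chow et al.~\cite{CTMP}, relying on a decomposition due to Pflug and Pichler~\cite{PP}, added the tail risk level. The second approach leads to a game in which a Decision Maker (DM) selects actions and Nature distributes the level among the next states. Hau et al.~\cite{Hau} found that the value of this game can be smaller than the minimal static CVaR; see also Godbout and Durand~\cite{GD}.

Feinberg and Ding~\cite{FD} identified an objective whose minimum does equal this value. Their Dynamically augmented CVaR (DCVaR) of a policy is its largest payoff against an optimal policy for Nature. Their main result \cite[Theorem 5.2]{FD} is that, for finite state and action sets, DCVaR is minimized by a nonrandomized \emph{risk-independent} policy, that is, by a policy that does not observe the levels assigned by Nature. To our knowledge, this is the strongest available result on playing the game without observing the levels. It gives no guarantee if Nature makes an error, however small. Its algorithm requires exact value functions, and conditions for infinite models are left open in \cite[Section 9]{FD}.

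Our first set of results removes the assumption that Nature is optimal. We consider Borel state spaces, compact action sets, and spectral risk measures with bounded spectra. Theorem~\ref{TMAIN} gives a randomized risk-independent policy that guarantees the value against \emph{every} policy for Nature. Thus, hiding the levels from the DM does not change the value of the game. The theorem also gives a nonrandomized policy that has the optimality property of \cite{FD} in this generality, and it bounds the loss of this policy when Nature is only $\eps$-optimal. For CVaR the loss is at most $(2^{N-1}-1)\eps$ for a horizon $N$. For the infinite horizon and a discount factor $\beta$, it is of order $\eps^\gamma$ with $\gamma=\ln(1/\beta)/\ln(2/\beta)$.

Our second set of results shows that these losses are unavoidable without randomization. The finite-horizon bound is exact, and the infinite-horizon bound is exact up to a constant factor (Theorem~\ref{TSHARP}). The same examples imply that the task solved by the algorithm in \cite{FD} is \#P-hard even if a small constant additive error is allowed. With randomization, a stronger guarantee is computable in polynomial time (Theorem~\ref{TCOMP}).

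Several ideas used below come from earlier work. The threshold update in our algorithm is that of \cite{BO,FD}. Letting an uninformed player steer a conjugate variable is the dual game method of De Meyer~\cite{DM}; see \cite{LLS} for stochastic games. Our examples embed the classical doubling system of betting into an MDP. The observation that an optimal player may stake the gains from an opponent's mistakes is the basis of safe exploitation in Ganzfried and Sandholm~\cite{GS}. Reductions from knapsack problems to expected positive parts are known in stochastic programming~\cite{HKW}. Section~\ref{s9} uses the sequence form of a game~\cite{vS}.

The paper is organized as follows. Section~\ref{s2} describes the model, and Section~\ref{s3} defines the game and relates it to DCVaR. Section~\ref{s4} presents the algorithm and the three theorems. Section~\ref{s5} establishes properties of value functions, and Sections~\ref{s6}--\ref{s8} prove the theorems. Section~\ref{s9} treats law-invariant convex risk measures. Appendix~\ref{a1} contains the selection and minimax results that we need.

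\section{Preliminaries: Spectral Risk Measures and MDPs}\label{s2}

For a bounded random cost $Z$ and $\alpha\in(0,1]$,
\[
\CVaR_\alpha(Z)=\alpha^{-1}\max\{\E[\zeta Z]:\ 0\le\zeta\le1,\ \E\zeta=\alpha\}.
\]
A probability measure $\mu$ on $(0,1]$ defines the spectral risk measure $\rho_\mu(Z):=\int\CVaR_\alpha(Z)\mu(d\alpha)$. Except in Section~\ref{s9}, we assume that the measure $m(d\alpha):=\alpha^{-1}\mu(d\alpha)$ is finite, which means that the spectrum is bounded. Let $d\le\infty$ be the number of points of the support of $\mu$ in $(0,1)$. For $\CVaR_\alpha$ with $\alpha<1$, and for its proper mixtures with the expectation, $d=1$.

Let $L:=L^2(m)$, with the inner product $\ip{\cdot}{\cdot}$, and let $\|\cdot\|_1$ be the norm of $L^1(m)$. Numbers are identified with constant functions. The set of \emph{levels} is
\[
\Y:=\{y\in L:\ 0\le y\le1,\ \text{and } y(1)=1\text{ if }\mu\{1\}>0\}.
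\]
The initial level is the function $\iota(\alpha):=\alpha$. Note that $\ip{1}{\iota}=1$. We fix a countable norm-dense set $\Y_0\subset\Y$. The sets $U(K):=\{w\in L:|w|\le K\}$ carry the weak topology, in which they are compact and metrizable. The weak and norm topologies generate the same Borel sets. For CVaR, all elements of $L$ are numbers, and $\ip{w}{y}=wy/\alpha$.

Consider an MDP $(\X,\A,A(\cdot),c,p)$ in which $\X$ and $\A$ are Borel subsets of Polish spaces, the sets $A(x)$ are nonempty and compact, and their graph $\Gr A$ is Borel. The transition probability $p(dx'|x,a)$ is Borel. The one-step cost $c(x,a,x')$ and the terminal cost $v_0(x)$ are bounded and Borel. We assume that one of two standard conditions holds.
\begin{itemize}
\item[(W)] The mapping $A(\cdot)$ is upper semicontinuous, $p$ is weakly continuous on $\Gr A$, and $c$ and $v_0$ are lower semicontinuous (l.s.c.).
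\item[(S)] For all $x,x'\in\X$, the measure $p(\cdot|x,a)$ is setwise continuous in $a$, and $c(x,a,x')$ is l.s.c.\ in $a$.
\end{itemize}
Condition (S) always holds if the sets $A(x)$ are finite.

Let $\Pi$ be the set of all randomized policies, which select $a_t\in A(x_t)$ on the basis of the history $h_t=x_0,a_0,\ldots,x_t$. These are the risk-independent policies. The initial state $x_0$ is fixed, and $\E^\pi$ is the expectation under $\pi\in\Pi$. Either the horizon $N$ is finite and $\beta\in(0,1]$, or $N=\infty$ and $\beta\in(0,1)$. With $c_t:=c(x_t,a_t,x_{t+1})$, the total cost is $Z_N:=\sum_{t<N}\beta^tc_t+\beta^Nv_0(x_N)$. For $N=\infty$ terminal terms are omitted and $N-t=\infty$. Finally, let
\[
K_0:=\sup|v_0|,\quad K_n:=\sup|c|+\beta K_{n-1},\quad K_\infty:=\frac{\sup|c|}{1-\beta},\quad U_n:=U(K_n).
\]

\section{Dynamically Augmented Spectral Risk Measures}\label{s3}

A \emph{policy for Nature} is a sequence $\sigma$ of Borel functions $y_t(h_t)\in\Y$ such that $y_0=\iota$ and
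\begin{equation}\label{emart}
\int y_{t+1}(h_t,a,x')\,p(dx'|x_t,a)=y_t(h_t)\qquad\text{for all $h_t$ and }a\in A(x_t).
\end{equation}
Thus, the levels form a martingale under every $\pi\in\Pi$. The payoff of the DM to Nature is
\[
J(\pi,\sigma):=\E^\pi\Big[\sum_{t<N}\beta^t\ip{c_t}{y_{t+1}}+\beta^N\ip{v_0(x_N)}{y_N}\Big].
\]
If the DM observes the levels, the optimality equations are $V_0(x,y):=\ip{v_0(x)}{y}$ and
\begin{align}
Q_n(x,y,a)&:=\sup_b\int\big[\ip{c(x,a,x')}{b(x')}+\beta V_{n-1}(x',b(x'))\big]p(dx'|x,a),\label{eQ}\\
V_n(x,y)&:=\inf_{a\in A(x)}Q_n(x,y,a),\label{eV}
\end{align}
where $b$ ranges over the Borel functions $\X\to\Y$ with the mean $\int b(x')p(dx'|x,a)=y$. For $n=\infty$ we take the solution provided by Lemma~\ref{lval}. Let
\[
v:=V_N(x_0,\iota),\qquad e(\sigma):=v-\inf_{\pi\in\Pi}J(\pi,\sigma).
\]
For a given $\sigma$ the levels are functions of the history. Hence the infimum does not change if the DM is allowed to observe them. Lemma~\ref{lnat} shows that $\min_\sigma e(\sigma)=0$. We call $\sigma$ \emph{$\eps$-optimal} if $e(\sigma)\le\eps$.

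\begin{definition}
For $\eps\in[0,\infty]$, the Dynamically augmented Risk of $\pi\in\Pi$ with the tolerance $\eps$ is
\[
\DR^\eps(\pi):=\sup\{J(\pi,\sigma):\ e(\sigma)\le\eps\}.
\]
\end{definition}

This quantity is nondecreasing in $\eps$, and $\DR^\infty(\pi)$ is the worst payoff over all policies for Nature. The objective of \cite{FD} is the opposite extreme.

\begin{lemma}\label{lsame}
Let $\X$ and $\A$ be finite and $\mu=\delta_\alpha$. Then $v$ is the value of the game in \cite{CTMP,FD}, and $\DR^0(\pi)$ is the DCVaR of $\pi\in\Pi$ in the sense of \cite[Definition 4.1]{FD}.
\end{lemma}
\begin{proof}
By \cite[Theorem 4.2]{FD}, the payoff in that game equals $\alpha^{-1}$ times the payoff in a game in which the states move according to $p$, the levels satisfy \eqref{emart}, and the one-step cost is $y_{t+1}c_t$. This is our payoff $J$, and \eqref{eQ}, \eqref{eV} are the corresponding optimality equations. Our policies $\sigma$ are the nonrandomized policies for Nature started at $(x_0,\alpha)$.

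If $e(\sigma)=0$, then $\sigma$ guarantees $v$ also against a DM observing Nature's moves. Completed by an optimal policy at the other initial states, it is optimal in the sense of \cite{FD}. Conversely, take a possibly randomized optimal policy for Nature, and let $y_t(h_t)$ be the expected level that it produces along $h_t$. These functions satisfy \eqref{emart}. Since the payoff is linear in the levels, they yield the same payoff against each $\pi\in\Pi$. In particular, they form a policy $\sigma$ with $e(\sigma)=0$.
\end{proof}

The same averaging shows that nothing is lost by not allowing Nature to randomize.

\section{Formulation of the Main Results}\label{s4}

For $u,w\in L$ define
\begin{align}
W_n(x,u)&:=\sup_{y\in\Y}\{V_n(x,y)-\ip{u}{y}\},\label{eW}\\
G_n(x,a,w)&:=\beta\int W_{n-1}\Big(x',\frac{w-c(x,a,x')}{\beta}\Big)p(dx'|x,a).\label{eG}
\end{align}
Lemma~\ref{lval} shows that
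\begin{equation}\label{eVG}
V_n(x,y)=\min_{(a,w)\in A(x)\times U_n}\{G_n(x,a,w)+\ip{w}{y}\}.
\end{equation}
The affine function $y\mapsto W_n(x,u)+\ip{u}{y}$ dominates $V_n(x,\cdot)$. It will serve as a bound on the remaining payoff that the DM has to meet for all levels simultaneously. A single pair $(a,w)$ may fail to meet it. We call a probability measure $\Lambda$ on $A(x)\times U_n$ an \emph{admissible lottery} at $(n,x,u)$ if
\begin{equation}\label{elot}
\int[G_n(x,a,w)+\ip{w}{y}]\,\Lambda(da,dw)\le W_n(x,u)+\ip{u}{y}\qquad\text{for all }y\in\Y.
\end{equation}
Let
\[
k:=\min\Big\{d+1,\ \sup_{x\in\X}|A(x)|\Big\}.
\]
For CVaR, $k\le2$ whatever the action sets are. Lemma~\ref{llot} provides admissible lotteries $\Lambda_n(\cdot|x,u)$ under which $w$ is a function of $a$, and it provides a \emph{marked point} in the support of each of them. If $k<\infty$, the support has at most $k$ points, and the marked point has probability at least $1/k$.

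\medskip
\noindent{\bf Algorithm DR.}
\begin{enumerate}
\item Choose a pair $(a_0,w_0)$ attaining the minimum in \eqref{eVG} for $n=N$, $x=x_0$, and $y=\iota$. Set $t:=0$.
\item Apply $a_t$, observe $x_{t+1}$, and compute $u_{t+1}:=(w_t-c_t)/\beta$. Increase $t$ by 1, and stop if $t=N$.
\item In the \emph{randomized version}, draw $(a_t,w_t)$ from $\Lambda_{N-t}(\cdot|x_t,u_t)$. In the \emph{nonrandomized version}, let $(a_t,w_t)$ be the marked point of this lottery. Return to step 2.
\end{enumerate}

In both versions $u_t$ is a function of $h_t$. Hence they define risk-independent policies, which we denote by $\pi^*$ and $\phi^*$ respectively. These policies do not depend on $\eps$.

\begin{theorem}\label{TMAIN}
Let condition {\rm(W)} or {\rm(S)} hold, and let $N=1,2,\ldots$ or $N=\infty$.
\begin{itemize}
\item[(i)] $J(\pi^*,\sigma)\le v$ for every policy $\sigma$ for Nature, and
\[
\DR^\eps(\pi^*)=v=\min_{\pi\in\Pi}\DR^\eps(\pi)\qquad\text{for all }\eps\in[0,\infty].
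\]
\item[(ii)] The nonrandomized policy $\phi^*$ satisfies $\DR^0(\phi^*)=v$.
\item[(iii)] If $k<\infty$, then for $\eps\in[0,\infty)$
\[
\DR^\eps(\phi^*)-v\le
\begin{cases}
(k^{N-1}-1)\,\eps,&\text{if }N<\infty,\\
2D^{1-\gamma}\eps^\gamma,&\text{if }N=\infty,
\end{cases}
\]
where $D:=2K_\infty$ and $\gamma:=\ln(1/\beta)/\ln(k/\beta)$.
\end{itemize}
\end{theorem}

By Lemma~\ref{lsame}, statement (ii) for finite $\X$ and $\A$ and for $\mu=\delta_\alpha$ is the optimality conclusion of \cite[Theorem 5.2]{FD} for the total cost $Z_N$. Statement (i) does not claim that the static CVaR of $\pi^*$ equals $v$. By \eqref{emart}, Nature reweights the transitions but not the lotteries of the DM.

The next theorem shows that no nonrandomized policy can improve on (iii).

\begin{theorem}\label{TSHARP}
Let $\mu$ be given, and let $k$ be an integer with $2\le k\le d+1$. There are constants $\kappa,C>0$, depending only on $\mu$ and $k$, with the following property. For every $\beta$ and every $n\ge2$ there is a finite MDP with $k$ actions, $v_0=0$, and $|c|\le C\beta^{1-n}$ such that, for each horizon $N\ge n$, we have $|Z_N|\le C$, and every nonrandomized $\phi\in\Pi$ satisfies
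\[
\DR^\eps(\phi)-v\ge(k^{n-1}-1)\,\eps,\qquad 0\le\eps\le\kappa k^{1-n}.
\]
\end{theorem}

For $N=n$ this coincides with the upper bound. For $N=\infty$ take $\eps=\kappa k^{1-n}$. Then the loss is at least $\kappa/2$. On the other hand, $D^{1-\gamma}\eps^\gamma\le(2C/(1-\beta))^{1-\gamma}\kappa^\gamma$ because $\beta^{1-\gamma}k^\gamma=1$. So the second bound in (iii) is attained up to a factor independent of $n$. Since $\eps/D\to0$ as $n\to\infty$, the exponent $\gamma$ cannot be increased.

\begin{theorem}\label{TCOMP}
Consider $\mu=\delta_\alpha$ and finite MDPs with rational data and a finite horizon written in unary.
\begin{itemize}
\item[(i)] For each rational $\delta>0$, a randomized finite-memory policy $\pi$ with $\DR^\infty(\pi)\le v+\delta$ can be computed in time polynomial in the input length and in $K/(\alpha\delta)$, where $K:=N\sup|c|+\sup|v_0|$.
\item[(ii)] There is an absolute constant $\delta^*>0$ such that it is \#P-hard, under polynomial-time Turing reductions, to find the first action of a nonrandomized policy $\phi\in\Pi$ with $\DR^0(\phi)\le v+\delta^*$. This holds already for two actions, $\alpha=1/2$, $\beta=1$, $v_0=0$, $|c|\le1$, and $|Z_N|\le1$.
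\end{itemize}
\end{theorem}

\begin{remark}
Algorithm DR selects the action and the threshold $w$ jointly. The algorithm in \cite{FD} selects an optimal action and a supergradient of the value function separately, and some of the combinations it permits have to be excluded. For example, let $N=2$, $\beta=1$, and $\alpha=3/4$. Initially the DM either stops and pays $2/3$, or moves at no cost to a state $s$. At $s$ the DM either pays 1, or pays 2 with probability $1/4$ and nothing otherwise. In the normalization of \cite{FD}, the value functions are $\min\{y,1/2\}$ at $s$ and $\min\{2y/3,1/2\}$ initially. Moving to $s$ is optimal, and $1/2$ is a supergradient at $y=3/4$. This combination makes that algorithm infer the level $1/2$ at $s$, where it may then pay $1>2/3$. Our proofs do not use \cite[Theorem 5.2]{FD}.
\end{remark}

\section{Properties of Value Functions and Admissible Lotteries}\label{s5}

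The first lemma confines thresholds to a compact set.

\begin{lemma}\label{lconj}
Let $f:\Y\to\R$ be concave and $K$-Lipschitz with respect to $\|\cdot\|_1$, and let $f^*(u):=\sup_{z\in\Y}\{f(z)-\ip{u}{z}\}$. Then $f(y)=\min_{w\in U(K)}\{f^*(w)+\ip{w}{y}\}$ for all $y\in\Y$.
\end{lemma}
\begin{proof}
Since $m$ is finite, $f$ is continuous on the closed convex set $\Y\subset L$. By the Fenchel--Moreau theorem, $f(y)=\inf_{u\in L}\{f^*(u)+\ip{u}{y}\}$. Given $u$, let $w$ be its truncation to $[-K,K]$. Given $z\in\Y$, let $z'\in\Y$ equal $\min\{z,y\}$ on $\{u>K\}$, $\max\{z,y\}$ on $\{u<-K\}$, and $z$ elsewhere. Then $f(z)-f(z')\le K\|z-z'\|_1=\ip{w}{z-z'}$ and $\ip{u-w}{y-z'}\ge0$. Therefore
\[
f(z)+\ip{w}{y-z}\le f(z')+\ip{w}{y-z'}\le f(z')+\ip{u}{y-z'}\le f^*(u)+\ip{u}{y}.
\]
Taking the supremum in $z$ shows that the infimum can be restricted to $U(K)$. It is attained because $f^*$ is weakly l.s.c.
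\end{proof}

Let $\mathcal V(K)$ be the set of bounded Borel functions on $\X\times\Y$ that are concave and $K$-Lipschitz in $y$ with respect to $\|\cdot\|_1$ and, under (W), are l.s.c.\ in $x$. Clearly $V_0\in\mathcal V(K_0)$. The proof of Theorem~\ref{TMAIN} uses no other property of $V_0$, so it also covers level-dependent terminal payoffs from this class.

\begin{lemma}\label{lval}
For each finite $n$, $V_n\in\mathcal V(K_n)$. If $\beta<1$, equations \eqref{eQ}, \eqref{eV} with $n=\infty$ have a unique solution $V_\infty\in\mathcal V(K_\infty)$. In both cases, for $n\ge1$:
\begin{itemize}
\item[(a)] $G_n$ is Borel, it is convex and norm-continuous in $w$, and $G_n(x,\cdot,\cdot)$ is bounded and l.s.c.\ on $A(x)\times U_n$;
\item[(b)] formula \eqref{eVG} holds;
\item[(c)] the infimum in \eqref{eV} is attained by a Borel function $\bar a_n(x,y)$, and the supremum in \eqref{eQ} is attained by a Borel function $\bar b_n(x,y,a,x')$.
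\end{itemize}
\end{lemma}
\begin{proof}
Suppose that $V_{n-1}\in\mathcal V(K_{n-1})$. The integrand in \eqref{eQ} is concave and $K_n$-Lipschitz in $b(x')$, and the constraint is linear. Hence $Q_n$ is concave in $y$. Let $b$ have the mean $y$, and let $y'\in\Y$. Define
\[
b':=\frac{y'}{y}\,b\ \text{ on }\{y'<y\},\qquad b':=1-\frac{1-y'}{1-y}\,(1-b)\ \text{ on }\{y'>y\},
\]
and $b':=b$ elsewhere. Then $b'$ takes values in $\Y$ and has the mean $y'$. The difference $b'(x')-b(x')$ is nonnegative on $\{y'>y\}$ and nonpositive elsewhere. Thus $\int\|b'(x')-b(x')\|_1p(dx'|x,a)=\|y'-y\|_1$, and $Q_n$ is $K_n$-Lipschitz in $y$.

With $b$ now ranging over all Borel functions $\X\to\Y$,
\begin{align*}
\sup_{y\in\Y}\{Q_n(x,y,a)-\ip{w}{y}\}
&=\sup_b\int\big[\beta V_{n-1}(x',b(x'))+\ip{c(x,a,x')-w}{b(x')}\big]p(dx'|x,a)\\
&=G_n(x,a,w).
\end{align*}
The last equality holds because $b(x')$ can be taken to be the first element of $\Y_0$ that maximizes the integrand with a prescribed accuracy. So $G_n$ is convex and norm-Lipschitz in $w$, and it is bounded on $\Gr A\times U_n$. Lemma~\ref{lconj} gives
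\begin{equation}\label{eQG}
Q_n(x,y,a)=\min_{w\in U_n}\{G_n(x,a,w)+\ip{w}{y}\}.
\end{equation}

The function $G_n$ is the integral of $\sup_{y\in\Y_0}\{\beta V_{n-1}(x',y)+\ip{c(x,a,x')-w}{y}\}$. This supremum is Borel. Since $y\ge0$, it is l.s.c.\ in $(a,w)$ under (S) and in $(x,a,x',w)$ under (W). By fact (F3) of Appendix~\ref{a1}, statement (a) holds, and under (W) the function $G_n$ is l.s.c.\ on $\Gr A\times U_n$. Now (b) follows from \eqref{eQG} and compactness.

By \eqref{eVG}, each set $\{V_n\le r\}$ is the projection of a Borel set with compact sections. So (F1) shows that $V_n$ is Borel, and then it provides a Borel minimizer in \eqref{eVG}. Its first component is $\bar a_n$. Concavity and the Lipschitz bound pass from $Q_n$ to $V_n$. Under (W), Berge's theorem shows that $V_n$ is l.s.c.\ in $x$. Thus $V_n\in\mathcal V(K_n)$. The minimum in \eqref{eQG} equals the infimum over a countable norm-dense subset of $U_n$. Hence $Q_n$ is Borel, and Lemma~\ref{lsel} provides $\bar b_n$.

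This proves the lemma for finite $n$ by induction. For $\beta<1$, the same argument shows that the operator in \eqref{eQ}, \eqref{eV} maps $\mathcal V(K_\infty)$ into itself. This set is complete in the uniform metric, and the operator is a $\beta$-contraction. So $V_\infty$ exists and is unique, and the argument above applies to it.
\end{proof}

For a policy $\sigma$ for Nature and finite $t\le N$, let
\[
C_t:=\sum_{s<t}\beta^s\ip{c_s}{y_{s+1}},\qquad M_t:=C_t+\beta^tV_{N-t}(x_t,y_t).
\]
Then $M_0=v$. Also, $J(\pi,\sigma)=\E^\pi M_N$ if $N<\infty$, and $J(\pi,\sigma)=\lim_t\E^\pi M_t$ if $N=\infty$.

\begin{lemma}\label{lnat}
For all $\pi$, $\sigma$, and $t$, we have $\E^\pi M_t\ge v-e(\sigma)$. In addition, $\min_\sigma e(\sigma)=0$. In particular, $\DR^\eps(\pi)\ge v$ for all $\pi$ and $\eps$.
\end{lemma}
\begin{proof}
By \eqref{emart} and \eqref{eQ},
\begin{equation}\label{edrift}
\E^\pi[M_{s+1}-M_s\,|\,h_s,a_s]\le\beta^s[Q_{N-s}(x_s,y_s,a_s)-V_{N-s}(x_s,y_s)].
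\end{equation}
Let $\pi'\in\Pi$ follow $\pi$ before epoch $t$ and choose $\bar a_{N-s}(x_s,y_s(h_s))$ at epochs $s\ge t$. Then \eqref{edrift} gives $\E^\pi M_t\ge J(\pi',\sigma)\ge v-e(\sigma)$. For $t=0$ this means that $e(\sigma)\ge0$. Next, define $\sigma^*$ by $y_{s+1}:=\bar b_{N-s}(x_s,y_s,a_s,x_{s+1})$. For this policy \eqref{edrift} is an equality with a nonnegative right-hand side. Hence $J(\pi,\sigma^*)\ge v$ for all $\pi$, and $e(\sigma^*)=0$.
\end{proof}

\begin{lemma}\label{llot}
For each $n\ge1$ there are admissible lotteries $\Lambda_n(\cdot|x,u)$, Borel in $(x,u)\in\X\times L$, and a Borel function $\bar w_n$ such that $w=\bar w_n(x,u,a)$ holds $\Lambda_n(\cdot|x,u)$-a.s. There is also a Borel choice of a marked point in the support of $\Lambda_n(\cdot|x,u)$. If $k<\infty$, the support has at most $k$ points, and the marked point has probability at least $1/k$.
\end{lemma}
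\begin{proof}
Fix $(x,u)$. The probability measures on $A(x)\times U_n$ form a compact convex set. The function $(\Lambda,y)\mapsto\int[G_n(x,a,w)+\ip{w-u}{y}]d\Lambda$ is affine in each variable and l.s.c.\ in $\Lambda$. By \eqref{eVG}, its minimum in $\Lambda$ is $V_n(x,y)-\ip{u}{y}$, and the supremum of this minimum in $y$ is $W_n(x,u)$. The minimax theorem (F2) therefore yields an admissible lottery.

Let $d<\infty$. Affine functions on $\Y$ then form a space of dimension $d+1$. In this space consider the set $\mathcal S$ of all functions $y\mapsto r+\ip{w}{y}$, where $(a,w)\in A(x)\times U_n$ and $G_n(x,a,w)\le r\le\sup_{A(x)\times U_n}G_n(x,\cdot,\cdot)$. It is compact by Lemma~\ref{lval}(a). The left-hand side of \eqref{elot} belongs to its convex hull. Subtract from it the largest constant that keeps it in this hull. The result is a boundary point of the hull. Carath\'eodory's theorem, applied in a supporting hyperplane, represents it as a convex combination of at most $d+1$ points of $\mathcal S$. The corresponding pairs $(a,w)$, taken with the same weights, form an admissible lottery.

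For finite or infinite $d$, consider the triples $(x,u,\Lambda)$ in which $\Lambda$ is admissible and has at most $d+1$ points in its support. The last condition is closed, and it suffices to check \eqref{elot} for $y\in\Y_0$. So these triples form a Borel set with nonempty compact sections, and (F1) gives a Borel choice of $\Lambda$. Let $\bar w_n(x,u,a)$ be the mean of a Borel conditional distribution of $w$ given $a$; see (F4). Replace $w$ with this mean. By Jensen's inequality the resulting lottery $\Lambda_n$ is admissible, and its support has at most $\min\{d+1,|A(x)|\}$ points.

Finally, apply (F1) to the set of atoms of mass at least $1/k$ if $k<\infty$, and to the support if $k=\infty$. In either case these sets are nonempty and compact, and they have a Borel graph.
\end{proof}

\section{Proof of Theorem~\ref{TMAIN}}\label{s6}

Fix a policy $\sigma$ for Nature. Along a run of either version of the algorithm, define
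\begin{align*}
M^G_t&:=C_t+\beta^t[G_{N-t}(x_t,a_t,w_t)+\ip{w_t}{y_t}],&&0\le t<N,\\
M^W_t&:=C_t+\beta^t[W_{N-t}(x_t,u_t)+\ip{u_t}{y_t}],&&1\le t\le N.
\end{align*}
Step 1 gives $M_0^G=v$, and \eqref{eW} gives $M_t\le M_t^W$. By step 2,
\[
\ip{c_t}{y_{t+1}}+\beta\ip{u_{t+1}}{y_{t+1}}=\ip{w_t}{y_{t+1}}.
\]
Integrating in $x_{t+1}$ and using \eqref{emart} and \eqref{eG}, we obtain for both versions
\begin{equation}\label{ekey}
\E M^W_{t+1}=\E M^G_t.
\end{equation}

\begin{proof}[Proof of (i)]
The level $y_t$ is determined before $(a_t,w_t)$ is drawn. So \eqref{elot} with $y=y_t$ gives $\E^{\pi^*}M_t^G\le\E^{\pi^*}M_t^W$ for $1\le t<N$. Together with \eqref{ekey}, this yields $\E^{\pi^*}M_t\le\E^{\pi^*}M_t^W\le v$ for all finite $t$ with $1\le t\le N$. Hence $J(\pi^*,\sigma)\le v$. The rest follows from Lemma~\ref{lnat}.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $e(\sigma)=0$. We show by induction that $\E^{\phi^*}M_t^G=v$ for all $t<N$. This is true for $t=0$. If it is true for $t$, then $\E^{\phi^*}M^W_{t+1}=v$ by \eqref{ekey}, while $\E^{\phi^*}M_{t+1}\ge v$ by Lemma~\ref{lnat}. Since $M_{t+1}\le M_{t+1}^W$,
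\begin{equation}\label{etight}
M_{t+1}=M^W_{t+1}\ \text{ a.s.}\qquad\text{and}\qquad\E^{\phi^*}M_{t+1}=v.
\end{equation}
Let $n:=N-t-1\ge1$, and fix a history at which the first equality holds. The function
\[
g(a,w):=G_n(x_{t+1},a,w)+\ip{w}{y_{t+1}}-V_n(x_{t+1},y_{t+1})
\]
is l.s.c., and it is nonnegative by \eqref{eVG}. By \eqref{elot} and \eqref{etight}, its integral with respect to $\Lambda_n(\cdot|x_{t+1},u_{t+1})$ is at most 0. So the open set $\{g>0\}$ has measure 0 and does not meet the support. In particular, $g$ vanishes at the marked point. Thus $M^G_{t+1}=M_{t+1}$ a.s., which completes the induction. Now \eqref{etight} holds for all $t<N$, and $J(\phi^*,\sigma)=v$.
\end{proof}

\begin{proof}[Proof of (iii)]
If $k=1$, then $\phi^*=\pi^*$. Let $2\le k<\infty$ and $e(\sigma)\le\eps$. Marked points are atoms. Hence $w_t=\bar w_{N-t}(x_t,u_t,a_t)$ for $t\ge1$ in both versions, and we use this formula to define $u_t$ and $w_t$ on all histories.

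Let $\pi^t$ use the decision rules of $\phi^*$ at epochs $0,\ldots,t$ and those of $\pi^*$ afterwards. Then $\pi^0=\pi^*$. The policies $\pi^{t-1}$ and $\pi^t$ differ only at epoch $t$. At this epoch $\pi^{t-1}$ selects the action of $\pi^t$ with probability at least $1/k$. So its decision rule is the mixture, with the weights $1/k$ and $1-1/k$, of the rule of $\pi^t$ and another rule. The payoff is affine in the decision rule at a single epoch. Therefore, for some $\pi'\in\Pi$,
\[
J(\pi^{t-1},\sigma)=\tfrac1kJ(\pi^t,\sigma)+\big(1-\tfrac1k\big)J(\pi',\sigma)\ge\tfrac1kJ(\pi^t,\sigma)+\big(1-\tfrac1k\big)(v-\eps).
\]
Equivalently, $J(\pi^t,\sigma)-v+\eps\le k[J(\pi^{t-1},\sigma)-v+\eps]$. In view of (i),
\begin{equation}\label{ehyb}
J(\pi^t,\sigma)\le v+(k^t-1)\eps.
\end{equation}
For $N<\infty$ we have $\pi^{N-1}=\phi^*$, and the first bound follows.

Let $N=\infty$. The variables $\ip{1}{y_s}$ are nonnegative and have the mean 1 under every policy. Thus epoch $s$ contributes at most $\beta^s\sup|c|$ to $|J|$. Since $\phi^*$ and $\pi^t$ agree through epoch $t$,
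\[
J(\phi^*,\sigma)-v\le(k^t-1)\eps+\beta^{t+1}D,\qquad t=0,1,\ldots.
\]
If $\eps\ge D$, take $t=0$. If $\eps=0$, let $t\to\infty$. Otherwise, let $s:=\ln(D/\eps)/\ln(k/\beta)$, so that $k^s\eps=\beta^sD=D^{1-\gamma}\eps^\gamma$, and take $t=\lfloor s\rfloor$.
\end{proof}

\section{Proof of Theorem~\ref{TSHARP}}\label{s7}

We construct an MDP in which a change of the level is a bet by Nature on the next action of the DM. A correct guess wins $k-1$ stakes, and a wrong guess loses one stake. Against a nonrandomized policy, Nature will multiply the stake by $k$ after each win.

\paragraph{The bets.}
Since $k-1\le d$, there are numbers $0<\alpha_0<\cdots<\alpha_{k-1}=1$ and closed intervals $I_i\subset(\alpha_{i-1},\alpha_i)$ with $m(I_i)>0$, $i=1,\ldots,k-1$. Let $\eta>0$ be the smallest of the distances from $I_i$ to $\{\alpha_{i-1},\alpha_i\}$. Put $T_0:=(0,\alpha_0]$ and $T_i:=(\alpha_{i-1},\alpha_i]$, and let $|T_j|$ be the length of $T_j$. For a function $q$ taking a constant value $q(T_j)$ on each $T_j$, let
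\[
F(q,y):=\int m(d\alpha)\int_0^{y(\alpha)}q(s)\,ds,\qquad\ell(q):=F(q,\iota).
\]
If $q$ is nonincreasing, its primitive is concave, and therefore
\begin{equation}\label{etan}
F(q,y)\le\ell(q)+\ip{q}{y-\iota}.
\end{equation}
Equality holds if $|y-\iota|\le\eta$ and $y=\iota$ outside $\bigcup_iI_i$.

For $a=1,\ldots,k-1$, let $g_a:={\bf1}_{T_a}/m(I_a)-\lambda_a{\bf1}_{T_0}$, where $\lambda_a$ is chosen so that $\ell(g_a)=0$. This is possible because $\ell$ is linear and $\ell({\bf1}_{T_0})>0$. Let $g_0:=-\sum_{a\ge1}g_a$. For $b=0,\ldots,k-1$, let $f_b:=\sum_{i\ge1}(k{\bf1}\{i=b\}-1){\bf1}_{I_i}$. Then, for all $a,b\in\{0,\ldots,k-1\}$,
\begin{equation}\label{ebets}
\ell(g_a)=0,\qquad\sum_{a'}g_{a'}=0,\qquad\ip{g_a}{f_b}=k{\bf1}\{a=b\}-1,\qquad|f_b|\le k.
\end{equation}

\paragraph{The MDP.}
For $t=0,\ldots,n-1$, let
\[
s_t:=n^{-2}\lceil n^2/(n-t)^2\rceil,\qquad S_t:=s_t+\cdots+s_{n-1}.
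\]
The numbers $s_t$ are nondecreasing, $(n-t)^{-2}\le s_t\le2(n-t)^{-2}$, $s_{n-1}=1$, and $1\le S_t<4$. Let $q_0$ be the nonincreasing step function that vanishes on $T_{k-1}$ and whose values on consecutive intervals differ by $8\max_a\sup|g_a|$.

The process starts at the state $(0,q_0)$. At a state $(t,q_t)$ the DM selects $a_t\in\{0,\ldots,k-1\}$, and we put $q_{t+1}:=q_t+s_tg_{a_t}$. With probability $1-s_t/S_t$ the process moves at no cost to $(t+1,q_{t+1})$. With probability $|T_j|s_t/S_t$ it moves, at the cost $\beta^{-t}q_{t+1}(T_j)$, to a cost-free absorbing state $j\in\{0,\ldots,k-1\}$.

Since $S_0<4$, all the functions $q_t$ are nonincreasing, and they are bounded by a constant $C$ depending only on $\mu$ and $k$. This gives the stated bounds on $c$ and $Z_N$. Also, $\ell(q_t)=\ell(q_0)$. Let $\tau\le n-1$ be the last epoch before absorption. Regardless of the actions, $P(\tau\ge t)=S_t/S_0$.

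\paragraph{The payoff.}
For use in Section~\ref{s8}, we allow here an arbitrary initial level $y_0$. Let $y^j$ be the level assigned by Nature to the absorbing state $j$ after $(h_\tau,a_\tau)$, and let $\bar y:=\sum_j|T_j|y^j$. Because $q_{\tau+1}$ is nonincreasing,
\begin{equation}\label{efill}
\sum_j|T_j|\,q_{\tau+1}(T_j)\ip{1}{y^j}\le F(q_{\tau+1},\bar y).
\end{equation}
For a given $\bar y$, equality holds for $y^j(\alpha)=|T_j\cap(0,\bar y(\alpha)]|/|T_j|$. The expectation of the left-hand side of \eqref{efill} is $J(\pi,\sigma)$. So \eqref{etan} gives $J(\pi,\sigma)\le\ell(q_0)+\E^\pi\ip{q_{\tau+1}}{y_{\tau+1}-\iota}$. Substitute $q_{\tau+1}=q_0+\sum_{t\le\tau}s_tg_{a_t}$ and apply optional stopping to the levels. We obtain
\begin{equation}\label{epay}
J(\pi,\sigma)\le\ell(q_0)+\ip{q_0}{y_0-\iota}+\E^\pi\sum_{t\le\tau}s_t\ip{g_{a_t}}{y_t-\iota}.
\end{equation}
This is an equality if $\sigma$ always produces equalities in \eqref{efill} and in \eqref{etan} with $y=\bar y$.

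Now let $y_0=\iota$. If the DM selects actions uniformly at random, the last term in \eqref{epay} vanishes by \eqref{ebets}. If Nature keeps $y_t=\bar y=\iota$ for $t\le\tau$ and attains equality in \eqref{efill}, the payoff is $\ell(q_0)$ against every policy. By Lemma~\ref{lnat}, these two facts imply that $v=\ell(q_0)$.

\paragraph{The policy for Nature.}
Let $\kappa:=\eta/(162k^2)$ and $0\le\eps\le\kappa k^{1-n}$. Before absorption the history is determined by the actions. So a nonrandomized policy $\phi$ amounts to a sequence $a_0^\phi,\ldots,a_{n-1}^\phi$. Define
\[
z_t:=\eps k^{t-1}\frac{S_0}{s_t}\,f_{a_t^\phi}\qquad\text{if }1\le t\le n-1\text{ and }a_s=a_s^\phi\text{ for all }s<t,
\]
and $z_t:=0$ in all other cases, including $t=0$ and $t=n$. Let $\sigma$ assign $y_t:=\iota+z_t/S_t$ before absorption. If $\tau=t$, it assigns the levels $y^j$ that give equality in \eqref{efill} for
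\[
\bar y:=\iota+(z_t-z_{t+1})/s_t.
\]
After absorption the level stays constant.

Given $(h_t,a_t)$, the mean of $y_{t+1}-\iota$ is $z_{t+1}/S_t+(z_t-z_{t+1})/S_t=z_t/S_t$. Thus \eqref{emart} holds. The functions $y_t-\iota$ and $\bar y-\iota$ vanish outside $\bigcup_iI_i$. Both $|z_t|$ and $|z_{t+1}|$ are at most $4\eps k^{t+1}/s_t$, and $j^42^{-j}\le81/4$ for all integers $j\ge1$. Hence
\[
\max\{|y_t-\iota|,|\bar y-\iota|\}\le8\eps k^{t+1}(n-t)^4\le162\,\eps k^{n+1}\le\eta.
\]
Therefore all the levels belong to $\Y$, and \eqref{epay} is an equality.

Against a fixed sequence of actions we thus have $J-v=\sum_t(s_t/S_0)\ip{g_{a_t}}{z_t}$. We evaluate this sum by \eqref{ebets}. It equals 0 if $a_0\ne a_0^\phi$. If the first departure from $\phi$ occurs at an epoch $t\ge1$, it equals
\[
\eps\big[(k-1)(1+k+\cdots+k^{t-2})-k^{t-1}\big]=-\eps.
\]
If there is no departure, it equals $(k^{n-1}-1)\eps$. The payoff of a randomized policy is an average over such sequences. Hence $e(\sigma)=\eps$ and $J(\phi,\sigma)=v+(k^{n-1}-1)\eps$. \qed

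\section{Proof of Theorem~\ref{TCOMP}}\label{s8}

\begin{proof}[Proof of (i)]
Let $h:=\alpha\delta/N$, and let $\Gamma$ be the set of multiples of $h$ in $[-K-h,K+h]$. Starting from $\hat V_0:=V_0$, define $\hat W_n$, $\hat G_n$, and $\hat V_n$ by \eqref{eW}, \eqref{eG}, and \eqref{eVG}, with $U_n$ replaced by $\Gamma$. The function
\[
w\mapsto G_n(x,a,w)+\ip{w}{y}=\sup_{z\in\Y}\{Q_n(x,z,a)+w(y-z)/\alpha\}
\]
is $\alpha^{-1}$-Lipschitz and is not smaller than $Q_n(x,y,a)$. Since $K_n\le K$, induction gives $V_n\le\hat V_n\le V_n+nh/\alpha$.

The first paragraph of the proof of Lemma~\ref{llot} yields lotteries on $A(x)\times\Gamma$ that are admissible for $\hat G_n$ and $\hat W_n$. Run the randomized version of Algorithm DR with these objects, keeping $w_t\in\Gamma$ in memory. The resulting distribution of trajectories is also generated by a policy $\pi\in\Pi$, namely by the conditional distributions of $a_t$ given $h_t$. The proof of Theorem~\ref{TMAIN}(i) applies without changes. It gives $J(\pi,\sigma)\le\hat V_N(x_0,\iota)\le v+\delta$ for all $\sigma$.

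It remains to estimate the running time. Only the polynomially many arguments $u=(w-c(x,a,x'))/\beta$ with $w\in\Gamma$ are needed. The function $\hat V_n(x,\cdot)$ is the lower envelope of at most $|\A||\Gamma|$ lines. So the supremum defining $\hat W_n(x,u)$ is attained at an endpoint of $\Y$ or at an intersection of two lines. If these lines have the parameters $(\hat G,w)$ and $(\hat G',w')$, the value at the intersection is $\hat G+(w-u)(\hat G-\hat G')/(w'-w)$. Here $(w'-w)/h$ is a nonzero integer of absolute value at most $|\Gamma|$. Therefore, each stage multiplies a common denominator of the computed values by a fixed integer of polynomial length, which is composed of $|\Gamma|!$ and the numerators and denominators of the data and of $h$. Thus all the numbers have polynomial length. Each required lottery is then found by linear programming, since it suffices to impose \eqref{elot} at the endpoints of $\Y$.
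\end{proof}

\begin{proof}[Proof of (ii)]
Given positive integers $\nu_0,\ldots,\nu_l$, it is \#P-hard to count the vectors $\xi\in\{0,1\}^l$ with $X:=\sum_{i\ge1}\nu_i\xi_i>\nu_0$. This is the knapsack counting problem; see \cite{DF}. For uniformly distributed $\xi$ the count equals
\[
2^l\big[\E(X-\nu_0)^+-\E(X-\nu_0-1)^+\big].
\]
So it suffices to compute $\E Y_1^+$, where $Y_1:=(X-\nu_0)/B$ and $B:=\sum_{i\ge0}\nu_i$. This expectation lies in $[0,1]$ and is a multiple of $1/(2^lB)$. By binary search, it suffices to compare it with a given constant $Y_2\in(0,1)$ that is an odd multiple of $1/(2^{l+1}B)$.

Let $\mathcal G$ be the MDP from Section~\ref{s7} for $\mu=\delta_{1/2}$, $k=2$, $\alpha_0=1/4$, and $\beta=1$. Choose the smallest $n\ge2$ for which
\[
\eps:=\kappa2^{1-n}\le1/(2^lB).
\]
Then $n=O(l+\log B)$. The data of $\mathcal G$ are rational. It has $O(n^3)$ states because $g_0=-g_1$ and all $s_t$ are multiples of $n^{-2}$. Since $q_0(1/2)=0$, the term $\ip{q_0}{y_0-\iota}$ in \eqref{epay} vanishes.

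Consider an MDP with the horizon $N:=1+\max\{n,l\}$ and two actions $i=1,2$ at the initial state. Action $i$ has no cost, and it leads:
\begin{itemize}
\item with probability $1/2$, to a cost-free absorbing state;
\item with probability $1/4$, to the initial state of $\mathcal G$;
\item with probability $1/4$, to an uncontrolled chain with $O(l)$ states whose total cost is $Y_i$.
\end{itemize}
Let $\omega_i:=\ell(q_0)/4+\E Y_i^+/2$. Then $|\omega_1-\omega_2|\ge1/(2^{l+2}B)\ge\eps/4$.

Given that the chain is entered, the payoff is $2\E[y_NY_i]\le2\E Y_i^+$. Hence, by \eqref{epay}, action $i$ followed by uniformly random actions guarantees a payoff of at most $\omega_i$. Conversely, Nature secures exactly $\omega_i$ after action $i$ in the following way. In the chain, the level is the conditional probability that $Y_i>0$. The MDP $\mathcal G$ is entered with the level $1/2$, and there Nature plays the policy from Section~\ref{s7} with zero stakes. The absorbing state receives the level $3/4-P(Y_i>0)/2\in[0,1]$, which makes the mean level equal to $1/2$. Thus $v=\min\{\omega_1,\omega_2\}$.

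Suppose that a nonrandomized policy $\phi$ starts with the worse action $i$, so that $\omega_i\ge v+\eps/4$. Modify the above policy for Nature only in $\mathcal G$ and only after action $i$, by using the policy from Section~\ref{s7} for $\phi$ and $\eps$. After action $i$ the new policy $\sigma$ still secures $\omega_i-\eps/4\ge v$. So $\sigma$ is \emph{exactly} optimal, and
\[
\DR^0(\phi)\ge J(\phi,\sigma)=\omega_i+(2^{n-1}-1)\eps/4\ge v+\kappa/4.
\]
Therefore, every nonrandomized policy with $\DR^0(\phi)\le v+\kappa/5$ starts with the better action, and such policies exist by Theorem~\ref{TMAIN}(ii). This action shows whether $\E Y_1^+<Y_2$. Dividing all costs by $\max\{C,1\}$ completes the proof with $\delta^*:=\kappa/(5\max\{C,1\})$.
\end{proof}

\section{Extension to Law-Invariant Convex Risk Measures}\label{s9}

Every law-invariant convex risk measure for bounded costs on a standard atomless probability space has the Kusuoka representation
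\[
\rho(Z)=\sup_{\mu\in\mathcal M}\{\rho_\mu(Z)-\theta(\mu)\}.
\]
Here $\mathcal M$ is a nonempty convex set of probability measures on $(0,1]$, and $\theta:\mathcal M\to\R$ is convex and bounded below; see \cite{Ku,JST} and \cite[Section 4.5]{FS}. The spectra need not be bounded.

In the corresponding game Nature also chooses $\mu$, and this choice is hidden from the DM. A policy $\sigma$ for Nature consists of $\mu\in\mathcal M$ and Borel functions $y_t(\alpha,h_t)\in[0,1]$ that satisfy \eqref{emart} and $y_0(\alpha,x_0)=\alpha$ for each $\alpha$. With $\xi_t:=\int\alpha^{-1}y_t(\alpha,h_t)\mu(d\alpha)$, the payoff is
\[
J(\pi,\sigma):=\E^\pi\Big[\sum_{t<N}\beta^t\xi_{t+1}c_t+\beta^N\xi_Nv_0(x_N)\Big]-\theta(\mu).
\]
Let $v:=\sup_\sigma\inf_{\pi\in\Pi}J(\pi,\sigma)$. This is the amount Nature can guarantee against a DM who knows $\mu$ and all the levels. We define $e(\sigma)$ as before.

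\begin{theorem}\label{TEXT}
Let $\X$ be a Borel space, let $\A$ be finite, and let $k:=\max_x|A(x)|$. There are a policy $\pi^*\in\Pi$ and a nonrandomized policy $\phi^*\in\Pi$ such that, for every $\sigma$, we have $J(\pi^*,\sigma)\le v$ and
\[
J(\phi^*,\sigma)-v\le
\begin{cases}
(k^N-1)\,e(\sigma),&\text{if }N<\infty,\\
(k+1)D^{1-\gamma}e(\sigma)^\gamma,&\text{if }N=\infty,
\end{cases}
\]
where $D$ and $\gamma$ are defined as in Theorem~\ref{TMAIN}.
\end{theorem}
\begin{proof}
Let $P^\circ$ be the distribution of trajectories when the actions are chosen uniformly at random. A policy $\pi$ defines the densities $r_t:=\prod_{s\le t}|A(x_s)|\pi_s(a_s|h_s)$ with respect to $P^\circ$. They are functions of $(h_t,a_t)$ satisfying $P^\circ$-a.s.
\[
0\le r_t\le k^{t+1},\qquad\E^\circ[r_t|h_t]=r_{t-1},\qquad r_{-1}:=1.
\]
Conversely, every such sequence is generated by a policy with $\pi_t(a|h_t)$ proportional to $r_t(h_t,a)$. These sequences form a convex set, which is compact in the product of the weak$^*$ topologies of $L^\infty(P^\circ)$.

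The variables $\xi_t$ are nonnegative and have the mean 1 under every policy. So each term $\beta^t\E^\circ[r_t\xi_{t+1}c_t]$ of the payoff is linear and continuous in $r=(r_t)$, and its absolute value is at most $\beta^t\sup|c|$. The terminal term is also linear and continuous. Hence $J$ is affine and continuous in $r$.

Take two policies $\sigma^i=(\mu^i,y^i)$, $i=1,2$, and $\lambda\in[0,1]$. Let $\mu:=\lambda\mu^1+(1-\lambda)\mu^2$, let $\chi(\alpha)\in[0,1]$ be a Borel version of $\lambda\,d\mu^1/d\mu$, and let $y:=\chi y^1+(1-\chi)y^2$. Then $\sigma:=(\mu,y)$ is a policy for Nature with $\xi_t=\lambda\xi_t^1+(1-\lambda)\xi_t^2$. Since $\theta$ is convex, $J(\cdot,\sigma)\ge\lambda J(\cdot,\sigma^1)+(1-\lambda)J(\cdot,\sigma^2)$. Thus (F2) applies and provides $\pi^*$.

Let $\phi^*$ choose at each history the first of the most probable actions of $\pi^*$. The proof of Theorem~\ref{TMAIN}(iii) now applies, except that the decision rule at epoch 0 has to be replaced too. This changes $k^t$ to $k^{t+1}$ in \eqref{ehyb}. The same choices of $t$ give the stated bounds if $N<\infty$ or $e(\sigma)<D$. In the remaining case we use $J(\phi^*,\sigma)\le J(\pi^*,\sigma)+D\le v+D$.
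\end{proof}

\appendix
\section{Selection and Minimax Results Used in the Proofs}\label{a1}

We use the following known facts.
\begin{itemize}
\item[(F1)] Let $E$ be a Borel subset of a product $S\times T$ of Borel spaces, and let all sections $E_s$ be compact. Then the projection of $E$ on $S$ is Borel, and on this projection there is a Borel function whose graph lies in $E$ \cite[Theorem 18.18]{Ke}.
\item[(F2)] Let $\mathcal C$ be a compact convex subset of a Hausdorff topological vector space, and let $\Sigma$ be a set. Let $f:\mathcal C\times\Sigma\to\R$ be convex and l.s.c.\ in the first variable. Suppose that every convex combination of two functions $f(\cdot,\sigma^1)$ and $f(\cdot,\sigma^2)$ is dominated by some $f(\cdot,\sigma)$. Then $\min_{\mathcal C}\sup_\Sigma f=\sup_\Sigma\min_{\mathcal C}f$ \cite[Theorem 2]{Fan}.
\item[(F3)] Let $f(s,x')$ be a bounded Borel function on a product of Borel spaces. Then $\int f(s,x')p(dx'|s)$ is l.s.c.\ in $s$ in each of two cases. In the first, $f$ is l.s.c.\ and $p$ is weakly continuous \cite[Proposition 7.31]{BS}. In the second, $f$ is l.s.c.\ in $s$ and $p$ is setwise continuous; this is Fatou's lemma for setwise converging measures \cite[Section 11.4]{Ro}.
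\item[(F4)] A Borel transition probability to a product of two Borel spaces has conditional distributions that are jointly Borel in the parameter and the condition \cite[Proposition 7.27]{BS}. A Borel transition probability to a Borel space is the image of the Lebesgue measure on $[0,1]$ under a jointly Borel mapping \cite[Lemma 3.22]{Ka}.
\end{itemize}

The following lemma completes the proof of Lemma~\ref{lval}.

\begin{lemma}\label{lsel}
If $V_{n-1}\in\mathcal V(K_{n-1})$ and $Q_n$ is Borel, then the supremum in \eqref{eQ} is attained by a Borel function $\bar b_n(x,y,a,x')$.
\end{lemma}
\begin{proof}
By (F4), there is a Borel mapping $\psi(x,a,s)$ that has the distribution $p(\cdot|x,a)$ when $s$ is uniform on $[0,1]$. There is also a Borel conditional distribution $\lambda(ds|x,a,x')$ of $s$ given $\psi(x,a,s)=x'$.

Let $\mathbb B$ be the set of $\Y$-valued elements of $L^2([0,1];L)$. It is weakly compact and metrizable. For $b\in\mathbb B$, let $b(s)$ be the limit of the averages of $b$ over the dyadic intervals containing $s$, and let $b(s):=\iota$ if this limit does not exist. By martingale convergence this is a representative of $b$, and it is jointly Borel in $(b,s)$. The function
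\[
I(x,a,b):=\int_0^1\big[\ip{c(x,a,\psi(x,a,s))}{b(s)}+\beta V_{n-1}(\psi(x,a,s),b(s))\big]ds
\]
is Borel. It is concave and norm-continuous in $b$, and hence it is weakly upper semicontinuous in $b$.

Composing a Borel function $\X\to\Y$ with $\psi(x,a,\cdot)$ gives an element of $\mathbb B$ with the same mean, for which $I$ equals the integral in \eqref{eQ}. Conversely, for $b\in\mathbb B$ the function $x'\mapsto\int b(s)\lambda(ds|x,a,x')$ has the same mean as $b$. By Jensen's inequality, the integral in \eqref{eQ} for this function is at least $I(x,a,b)$. Therefore
\[
Q_n(x,y,a)=\max\Big\{I(x,a,b):\ b\in\mathbb B,\ \int_0^1b(s)ds=y\Big\}.
\]
The sets of maximizers are nonempty and compact, and they have a Borel graph. By (F1), there is a Borel maximizer $b^{x,y,a}$. It remains to put $\bar b_n(x,y,a,x'):=\int b^{x,y,a}(s)\lambda(ds|x,a,x')$.
\end{proof}

\end{document}
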